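# Continuous spectrum of the Metropolis-Hastings chain for analytic targets, with a Weyl law for the random walk

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the continuous part of the Metropolis-Hastings operator up to unitary equivalence. Suppose that the target and proposal densities are real analytic and satisfy a mild regularity condition, that the accepted moves define a compact operator, and that the rejection probability has a limit at infinity. We show that the chain has no singular continuous spectrum, and that its continuous part is unitarily equivalent to that of multiplication by the rejection probability.

We then remove compactness for the random walk algorithm with normal increments, on analytic targets whose log-density has an asymptotically homogeneous gradient. This class includes polynomial and exponential tails. There is again no singular continuous spectrum. In dimension at least two, the continuous part is Lebesgue spectrum of infinite multiplicity on an explicit interval.

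Finally, for small steps and tails of order $1<p\le2$, we prove a Weyl law for the eigenvalues, which accumulate at $1/2$.

**AMS Classification:** 60J22, 65C40, 47A10, 47A40.

**Keywords:** Metropolis-Hastings algorithm, Absolutely continuous spectrum, Asymptotic completeness, Mourre estimate, Weyl law.

## 1 Introduction.

The Metropolis-Hastings (MH) algorithm turns a proposal kernel into a Markov chain that is reversible for a given density $\pi$. Its transition operator $K$ is self-adjoint. The rate of convergence in $L^2$, the autocovariances and the asymptotic variances can all be read from the spectral decomposition of $K$. On a finite space this decomposition is a list of eigenvalues and eigenvectors. On $\mathbb R^d$, rejections make $K$ non-compact, and even the form of the decomposition is unclear.

Liu (1996) diagonalized the independence sampler on a finite space, and conjectured that on a general space its spectrum is given by the rejection probability $r$. Atchadé & Perron (2002) proved this. For a general proposal they wrote $K=M_r+U$, where $M_r$ is multiplication by $r$, and deduced from Weyl's theorem that $K$ and $M_r$ have the same essential spectrum when $U$ is compact. This locates a set, but does not say how $K$ acts there: a Hilbert-Schmidt perturbation can give any self-adjoint operator a basis of eigenvectors.

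Samplers with independent proposals were studied further by Gåsemyr (2006), Wang (2020) and Yang & Liu (2021). For the Random Walk Metropolis-Hastings (RWMH) algorithm there are criteria for a spectral gap (Roberts & Tweedie (1996), Jarner & Hansen (2000)), bounds on the gap (Andrieu et al. (2024)), and bounds on the essential spectral radius (Hervé & Ledoux (2016)). On bounded domains, Diaconis & Lebeau (2009) and Diaconis et al. (2011) describe the eigenvalues near 1 as the step size tends to zero. To our knowledge the nature of the rest of the spectrum has remained unknown, even for a normal target on the line.

We show in theorem 2.1 that Liu's description of the continuous spectrum holds far beyond the independence sampler, and at the level of operators. For analytic densities, under compactness and some further conditions, $K$ is unitarily equivalent to the direct sum of a diagonal operator and the continuous part of $M_r$. The theorem covers the random walk, Langevin, autoregressive and independent proposals on a range of light-tailed targets. It is false for $C^\infty$ targets.

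For the RWMH algorithm with exponential or heavier tails, $U$ is not compact, and excursions in the tails create a second band of spectrum. Theorem 3.1 treats light, exponential and heavy tails together, for normal increments and analytic targets with regular tails. There is no singular continuous spectrum. For $d\ge2$, the operator is determined up to unitary equivalence by its eigenvalues and the two endpoints of an interval.

Theorem 4.1 gives the asymptotics of the eigenvalues for small steps and tails of order $1<p\le 2$. For the target $N(0,1)$ and increments $N(0,\sigma^2)$, with $\sigma$ small and fixed, it reads
$$\lambda_j-\frac12\sim\frac{3^{3/4}}{2\pi\sigma\sqrt j}\qquad(j\to\infty).$$

Our methods come from scattering theory, where operators of the form $M_r+U$ go back to Friedrichs (1948) and Faddeev (1964). We use the commutator method of Mourre (1981). The minimum in the acceptance probability puts a kink in the kernel and limits the smoothness of $r$. We control the kink by sublevel estimates, and the critical values of $r$ by subanalytic geometry. Gérard & Nier (1998) used subanalytic geometry for a similar purpose. Our treatment of exponential tails is inspired by the work of Agmon et al. (1999) on Schrödinger operators with potentials of degree zero.

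Section 2 deals with general proposals under compactness. Section 3 deals with the RWMH chain. The Weyl law is proved in section 4.

## 2 Continuous Spectrum of the Metropolis-Hastings Chain.

Let $\pi=e^{-V}$ be a positive density on $\mathbb R^d$ and $q(x,y)$ a positive proposal density. Put
$$L(x,y)=\log\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}.$$
From $X_n=x$, the algorithm draws $y$ from $q(x,\cdot)$ and moves there with probability $\min(1,e^{L(x,y)})$. Otherwise it stays at $x$. The rejection probability is
$$r(x)=\int q(x,y)\big(1-e^{L(x,y)}\big)_+dy.$$
We identify the complex space $L^2(\pi)$ with $L^2(\mathbb R^d)$ through $f\mapsto\sqrt\pi f$. The transition operator becomes $K=M_r+U$, where $U$ has the symmetric kernel
$$u(x,y)=\sqrt{q(x,y)q(y,x)}\;e^{-|L(x,y)|/2}.$$

The *continuous part* of a self-adjoint operator is its restriction to the orthogonal complement of its eigenvectors. It is the sum of an absolutely continuous part and a singular continuous part. We write $\langle x\rangle=(1+|x|^2)^{1/2}$. The positive constants $c,C,\epsilon$ may change from line to line.

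**Analyticity Condition 2.1.**

(a) *The functions $\pi$, $q$ and $x\mapsto\int\pi(y)q(y,x)dy$ are real analytic. The derivatives of $q(y,x)$ in $x$ of order $0$, $1$ and $2$ are bounded for $y\in\mathbb R^d$ and $x$ in any compact set.*

(b) *The sets $\{y:L(x,y)\ge0\}$ are bounded, uniformly for $x$ in any compact set.*

**Compactness Condition 2.2.** *The operator $U$ is compact, and $r(x)$ has a limit $r_\infty$ as $|x|\to\infty$.*

Let $F$ be a smooth vector field with bounded derivative. Write $\Phi_t$ for its flow and $j_t$ for the Jacobian of $\Phi_t$. Then
$$W_tf=j_t^{1/2}\,f\circ\Phi_t$$
defines a unitary group $W_t=e^{-itA}$, with $-iAf=F\cdot\nabla f+\frac12(\operatorname{div}F)f$ for $f\in C_c^1$.

We shall use Mourre's theorem in the following form. See Amrein et al. (1996), chapter 7, and Sahbani (1997) for the Hölder continuity.

**Proposition 2.1.** *Let $H$ and $B$ be bounded self-adjoint operators such that*
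$$\|W_tHW_{-t}-H-tB\|\le C|t|^{1+\epsilon},\qquad|t|\le1.\tag{1}$$
*Let $\lambda\in\mathbb R$, and suppose that for some $C$*
$$\sigma_{ess}\big(B+C(H-\lambda)^2\big)\subset(0,\infty).\tag{2}$$
*Then there is an open interval $J\ni\lambda$ with the following properties.*

1. *In $J$, the operator $H$ has no singular continuous spectrum and finitely many eigenvalues, counted with multiplicity.*
2. *Let $J'$ be $J$ with these eigenvalues removed, and let $s>1/2$. Then $\langle A\rangle^{-s}(H-\zeta)^{-1}\langle A\rangle^{-s}$ is uniformly bounded for $\operatorname{Im}\zeta>0$ and $\operatorname{Re}\zeta$ in a compact subset of $J'$. Its boundary values are locally Hölder continuous in norm on $J'$.*

Condition (2) gives the usual Mourre estimate $1_J(H)B1_J(H)\ge c1_J(H)+\text{compact}$ when $J$ is short enough.

The next two lemmas are where analyticity enters.

**Lemma 2.1.** *Let $f$ be real analytic on $\mathbb R^k\times\mathbb R^d$, with $f(x,\cdot)\not\equiv0$ for every $x$. For compact sets $D_1,D_2$ there are $C,\epsilon$ such that*
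$$\operatorname{Leb}\{y\in D_2:|f(x,y)|\le h\}\le Ch^\epsilon,\qquad x\in D_1,\ h>0.$$

*Proof.* At each $(x_0,y_0)$, some derivative of $f$ of order $j\ge0$ along some direction in $y$ is nonzero. It stays bounded away from zero on a product of small balls. If $j=0$, the sublevel set misses this product for small $h$. If $j\ge1$, it meets each segment in that direction in a set of length at most $Ch^{1/j}$, by the one-dimensional sublevel estimate (Carbery et al. (1999)). Fubini's theorem and a finite covering conclude the proof. □

**Lemma 2.2.** *Under condition 2.1, $r$ has a locally Hölder gradient and countably many critical values.*

*Proof.* We have
$$r(x)=1-\frac1{\pi(x)}\int\pi(y)q(y,x)dy+\int q(x,y)\big(e^{L(x,y)}-1\big)_+dy.\tag{3}$$
The first two terms are analytic. For $x$ in a closed ball, the last integral may be restricted to a fixed closed ball, by (b). Also $L(x,\cdot)\not\equiv0$ by (b), so lemma 2.1 applies to $L$.

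The gradient of the last integral is $\int1_{\{L>0\}}\nabla_x[q(e^L-1)]dy$. The indicators at $x$ and $x'$ differ only where $|L(x,y)|\le C|x-x'|$. Hence the gradient is Hölder.

On the product of the two balls, the last integrand in (3) is globally subanalytic. A parametric integral of such a function is a finite sum of products of globally subanalytic functions and their logarithms (Comte et al. (2000), Cluckers & Miller (2011)). Thus on each ball $r$ is definable in the o-minimal structure $\mathbb R_{an,\exp}$ (van den Dries & Miller (1994)). By cell decomposition, its critical set in the ball is a finite union of connected $C^1$ manifolds, and $r$ is constant on each of them. □

We can now state the first main result.

**Theorem 2.1.** *Suppose that conditions 2.1 and 2.2 hold. Let $\tau$ be the countable set made of $r_\infty$ and the critical values of $r$.*

i. *$K$ has no singular continuous spectrum.*

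ii. *Outside $\tau$, the eigenvalues of $K$ have finite multiplicity and do not accumulate.*

iii. *The strong limits $\lim_{t\to\pm\infty}e^{itK}e^{-itM_r}$ exist on $L^2(\{\nabla r\ne0\})$. They map this space unitarily onto the orthogonal complement of the eigenvectors of $K$.*

*In particular, if $(\lambda_j)$ are the eigenvalues of $K$, repeated according to multiplicity, then*
$$K\ \cong\ \operatorname{diag}(\lambda_j)\ \oplus\ M_r\big|_{L^2(\{\nabla r\neq0\})}.$$

*Proof.* Fix $\lambda\notin\tau$. The set $\{r=\lambda\}$ is compact and $\nabla r$ does not vanish on it. By smoothing and truncating $\nabla r$, we find $F\in C_c^\infty$ with $F\cdot\nabla r>0$ on this set. Since $\lambda\ne r_\infty$, for $C$ large we have
$$F\cdot\nabla r+C(r-\lambda)^2\ge c\quad\text{on }\mathbb R^d.\tag{4}$$
By lemma 2.2, $M_r$ satisfies (1) with $B=M_{F\cdot\nabla r}$. So proposition 2.1 applies to $M_r$.

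We claim that
$$\langle A\rangle^{2s}U\ \text{ is bounded for some }s\in(1/2,1).\tag{5}$$
Let $D_1$ be a closed ball containing the support of $F$. It is invariant under the flow. Choose a ball $D_2$ such that $L<0$ on $D_1\times D_2^c$. The kernel of $(W_t+W_{-t}-2)U$ is the second difference in $t$ of $j_t(x)^{1/2}u(\Phi_tx,y)$, and it vanishes for $x\notin D_1$.

On $D_1\times D_2^c$ we have $u(x,y)=\sqrt{\pi(y)/\pi(x)}\,q(y,x)$. There the second difference is at most $Ct^2\sqrt{\pi(y)}$, by (a). On $D_1\times D_2$, the function $u$ is Lipschitz, and has bounded second derivatives off $\{L=0\}$. There the second difference is at most
$$Ct^2+C|t|\,1_{\{|L(x,y)|\le C|t|\}}.$$
Taking Hilbert-Schmidt norms and using lemma 2.1, we get $\|(1-\cos tA)U\|\le C|t|^{1+\epsilon}$.

If $|a|\ge n$, the mean of $1-\cos ta$ over $t\in[0,2/n]$ is at least $1/2$. Therefore $\|1_{\{|A|\ge n\}}U\|\le Cn^{-1-\epsilon}$. Summing over dyadic $n$ proves (5).

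Since $U$ is self-adjoint, (5) and interpolation show that $\langle A\rangle^sU\langle A\rangle^s$ is bounded. Now write
$$W_tUW_{-t}-U=(W_t-1)U+U(W_{-t}-1)+(W_t-1)U(W_{-t}-1).$$
The last term is $O(|t|^{2s})$, and $(W_t-1)U=-itAU+O(|t|^{2s})$. The operator $AU$ is compact, since by (5) it is the norm limit of $A1_{\{|A|\le n\}}U$. Hence $K$ satisfies (1), with $B-M_{F\cdot\nabla r}$ compact. As $K-M_r$ is also compact, (4) gives (2).

Proposition 2.1 now gives (ii). It also shows that every singular continuous spectral measure of $K$ is carried by $\tau$. Since $\tau$ is countable, (i) follows.

For (iii) we use the following result (Reed & Simon (1978), theorems XIII.30 and XIII.31). Suppose that $H_1-H_0=G_1^*G_0$, and that $G_i(H_i-\zeta)^{-1}G_i^*$ is uniformly bounded for nonreal $\zeta$ with real part in a bounded open interval $J_0$, for $i=0,1$. Then the wave operators exist on the range of $1_{J_0}(H_0)$ and map it unitarily onto the range of $1_{J_0}(H_1)$.

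We take $H_1=K$, $H_0=M_r$ and
$$G_1=\langle A\rangle^{-s},\qquad G_0=\big(\langle A\rangle^sU\langle A\rangle^s\big)\langle A\rangle^{-s}.$$
By proposition 2.1, the hypothesis holds near every $\lambda\notin\tau$ that is not an eigenvalue of $K$ or $M_r$. These neighbourhoods cover $\mathbb R$ up to a countable set. So the wave operators exist on the absolutely continuous subspace of $M_r$ and map it onto that of $K$.

Finally, $M_r$ is absolutely continuous on $L^2(\{\nabla r\ne0\})$, because $r$ is locally a coordinate there. It is pure point on $L^2(\{\nabla r=0\})$ by lemma 2.2. □

The conditions are easy to check for the usual algorithms.

**Corollary 2.1.** *Let $V$ be real analytic. Theorem 2.1 applies in each of the following cases.*

1. *The proposal is a random walk with centred normal or Student increments, and at infinity $V\to\infty$, $|\nabla V|\to\infty$ and $\|\nabla^2V\|=o(|\nabla V|)$. Here $r_\infty=1/2$.*
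2. *$V$ is a polynomial of degree at least $4$ with positive definite leading form. The proposal is either the Langevin proposal $N(x-h\nabla V(x),2hI_d)$ with $h>0$, or $N(\rho x,(1-\rho^2)I_d)$ with $0\le\rho<1$.*
3. *$V(x)-|x|^2/2$ is Lipschitz, as in logistic regression with a standard normal prior, and the proposal is the Langevin proposal with $0<h<2$.*

*Proof.* In each case $\int\pi(y)q(y,\cdot)dy$ is the convolution of a probability measure with a normal or Student density. These densities have bounded holomorphic extensions to a strip, and (a) follows.

In case 1, (b) holds because $V\to\infty$. Let $n=\nabla V(x)/|\nabla V(x)|$. By Gronwall's lemma, for bounded $z$,
$$V(x+z)-V(x)=|\nabla V(x)|\,(n\cdot z+o(1))\qquad(|x|\to\infty).$$
Thus $r(x)\to1/2$ and $\int u(x,y)dy\to0$. Since $u\le q$, the Schur test gives $\|1_{\{|x|>R\}}U\|\to0$, while $1_{\{|x|\le R\}}U$ is Hilbert-Schmidt. So $U$ is compact.

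In cases 2 and 3, the proposal mean $m(x)$ satisfies
$$|y-m(x)|+|x-m(y)|\ge c(|x|+|y|)-C.$$
Hence $\iint q(x,y)q(y,x)\,dxdy<\infty$, and $U$ is Hilbert-Schmidt, as in lemma 2.1 of Atchadé & Perron (2002).

In case 2, $L(x,y)\le C\langle y\rangle^2-V(y)$ for bounded $x$, which gives (b). For the Langevin proposal,
$$1-r(x)\le\int_{|y|\le|x|^2}q(x,y)dy+\frac{C}{\pi(x)}\int_{|y|>|x|^2}\pi(y)dy\longrightarrow0.$$
For the autoregressive proposal, $L(x,\rho x+z)\to+\infty$ for fixed $z$, so $r\to0$.

In case 3, $L(x,y)=\frac h4(|x|^2-|y|^2)+O(1+|x|+|y|)$. This gives (b) and $r\to0$. □

**Remark 2.1.** Analyticity cannot be weakened to smoothness. On the line, take the independent proposal $q=N(0,1)$ and $\pi\propto qe^{-\Psi}$. Let $\Psi$ be even, $C^\infty$ and strictly increasing to infinity on $(0,\infty)$, with $\Psi'=0$ on a Cantor set $D\subset(1,2)$ of positive measure. All the other hypotheses of theorem 2.1 hold.

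The kernel $u$ is even in $y$, so $K=M_r$ on odd functions. Also $r$ is a strictly decreasing Lipschitz function of $\Psi$. It is therefore injective on $D$, and $r(D)$ is a null set. The function $\operatorname{sign}(x)1_D(|x|)$ thus has a singular continuous spectral measure.

## 3 Spectrum of the RWMH chain.

From now on $q(x,y)=q(y-x)$, where $q$ is the density of $N(0,\sigma^2I_d)$. Let $\mathbb S$ be the unit sphere.

**Tail Condition 3.1 (order $p\ge0$).** *The function $V$ is real analytic. There is an analytic function $V_0$ on $\mathbb R^d\setminus\{0\}$ such that $\nabla V_0$ is positively homogeneous of degree $p-1$, $x\cdot\nabla V_0(x)>0$, and*
$$\partial^\alpha(V-V_0)(x)=o\big(|x|^{p-|\alpha|}\big)\quad\text{as }|x|\to\infty,\qquad1\le|\alpha|\le3.$$

Multivariate Student densities have order 0. Densities proportional to $\exp(-(1+x^\top\Sigma^{-1}x)^{p/2})$ have order $p$. Polynomials $V$ with positive definite leading form also satisfy the condition. Condition 3.1 implies that $V\to\infty$, so condition 2.1 holds.

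With $N$ standard normal, define for $s\ge0$
$$a(s)=\tfrac12E\big(1-e^{-\sigma s|N|}\big),\qquad b(s)=1-\tfrac12E\big(1-e^{-\sigma s|N|/2}\big)^2.$$
Then $a<1/2<b$, $a(0)=0$, $b(0)=1$, and $a'>0>b'$ on $(0,\infty)$. Put
$$b_*=\begin{cases}1/2&\text{if }p>1,\\ b(\min_{\mathbb S}|\nabla V_0|)&\text{if }p=1,\\ 1&\text{if }p<1,\end{cases}\qquad I=\big[\inf r,\ \max(\sup r,\,b_*)\big].$$

**Theorem 3.1.** *Suppose that condition 3.1 holds, and let $\sigma>0$ be arbitrary.*

i. *$K$ has no singular continuous spectrum. Outside a countable set, its eigenvalues have finite multiplicity and do not accumulate.*

ii. *The essential spectrum of $K$ is $I$. So is its absolutely continuous spectrum, unless $I$ is a single point. For $p<1$, $I=[0,1]$.*

iii. *If $d\ge2$, the continuous part of $K$ is unitarily equivalent to multiplication by $\lambda$ on $L^2(I,d\lambda;\ell^2)$.*

The proof for $p\le1$ needs two lemmas. The first is a standard symbol calculus (see Cordes (1979)), and we include its proof.

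Let $\overline{\mathbb R^d}$ be the compactification of $\mathbb R^d$ by one point $\infty e$ for each direction $e\in\mathbb S$. Consider the compact space
$$\Gamma=\big\{(x,\xi)\in\overline{\mathbb R^d}\times(\mathbb R^d\cup\{\infty\}):\ x\notin\mathbb R^d\text{ or }\xi=\infty\big\}.$$
We call an operator $T$ *regular* if
$$Tf(x)=v(x)f(x)+\int\ell(x,z)f(x+z)dz,$$
where $v$ is continuous on $\overline{\mathbb R^d}$, $|\ell(x,z)|\le Ce^{-c|z|^2}$, and $\ell(x,\cdot)$ has a limit $\ell_e$ in $L^1$ as $x\to\infty e$, for every $e$.

The *symbol* of $T$ is the function on $\Gamma$ equal to $v(x)$ at $(x,\infty)$, and to $v(\infty e)+\int\ell_e(z)e^{i\xi\cdot z}dz$ at $(\infty e,\xi)$. The map $e\mapsto\ell_e$ is continuous in $L^1$, so the symbol is continuous by the Riemann-Lebesgue lemma.

**Lemma 3.1.** *The essential spectrum of a polynomial in regular operators is contained in the range of the same polynomial in their symbols. For a single self-adjoint regular operator, equality holds.*

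*Proof.* Let $\mathcal A$ be the $C^*$-algebra generated by the compact operators, the multiplications by $C(\overline{\mathbb R^d})$, and the convolutions by $L^1$ functions.

Suppose that a kernel $\ell$ has a Gaussian bound and $\limsup_{|x|\to\infty}\|\ell(x,\cdot)\|_1\le\delta$. By the Schur test, its operator is within $C\sqrt\delta$ of a compact operator. Applied to commutators, this shows that $\mathcal A$ is commutative modulo compact operators. It also shows that a regular $T$ belongs to $\mathcal A$: approximate $\ell(x,z)$ at infinity by $\sum_i\chi_i(x/|x|)\ell_{e_i}(z)$, where $(\chi_i)$ is a fine partition of unity on $\mathbb S$. The symbols of these approximations converge uniformly.

A character of the quotient acts on multiplications by evaluation at a point $x$, and on convolutions by evaluation of the Fourier transform at a point $\xi$, possibly $\infty$. These points cannot both be finite, because a convolution multiplied by a compactly supported function is compact. So each character evaluates symbols at a point of $\Gamma$. This proves the inclusion.

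For equality we exhibit Weyl sequences. At $(x,\infty)$ with $x\in\mathbb R^d$, use normalized indicators of shrinking balls around $x$. At $(\infty e,\xi)$, use $n^{-d/4}\chi((x-ne)/\sqrt n)e^{i\xi\cdot x}$ with $\chi\in C_c$. These points are dense in $\Gamma$. □

Let $p\le1$. Put $g=\nabla V_0$ if $p=1$, and $g=0$ if $p<1$. Then $g$ is homogeneous of degree zero, and $V(x+z)-V(x)\to g(e)\cdot z$ as $x\to\infty e$. Hence $K$ is regular. Its symbol is $r(x)$ at $(x,\infty)$ and $k(e,\xi)$ at $(\infty e,\xi)$, where
$$k(x,\xi)=a(|g(x)|)+\int q(z)e^{-|g(x)\cdot z|/2}e^{i\xi\cdot z}dz.$$
The function $k$ is $C^1$ for $x\ne0$, with $k(x,0)=b(|g(x)|)$ and $k(x,\infty)=a(|g(x)|)$.

The function $e^{-|s|/2}$ is a mixture of functions $e^{-cs^2}$. So the integral above is a positive mixture of centred nondegenerate Gaussian functions of $\xi$, and
$$-\xi\cdot\nabla_\xi k(x,\xi)>0\qquad\text{for }\xi\in\mathbb R^d\setminus\{0\}.\tag{6}$$

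**Lemma 3.2.** *Let $p\le1$. Let $F$ be smooth and equal, for large $|x|$, to a field $F_0$ homogeneous of degree one. Then $K$ satisfies (1) with a regular operator $B$. Its symbol $\beta$ is $F\cdot\nabla r(x)$ at $(x,\infty)$ for $x\in\mathbb R^d$, and*
$$\beta(\infty e,\xi)=F_0(e)\cdot\nabla_xk(e,\xi)-\big(DF_0(e)^\top\xi\big)\cdot\nabla_\xi k(e,\xi),\tag{7}$$
*with $\beta(\infty e,\infty)=F_0(e)\cdot\nabla[a(|g|)](e)$.*

*Proof.* Put $z=y-x$ and $\Delta(t)=V(\Phi_ty)-V(\Phi_tx)$. Let $\psi_1(s)=e^{-|s|/2}$ and $\psi_2(s)=(1-e^{-s})_+$. The kernel of $W_tUW_{-t}$ is
$$\sqrt{j_t(x)j_t(y)}\;q(\Phi_ty-\Phi_tx)\,\psi_1(\Delta(t)).$$
The operator $W_tM_rW_{-t}$ is multiplication by
$$r(\Phi_tx)=\int j_t(y)\,q(\Phi_ty-\Phi_tx)\,\psi_2(\Delta(t))\,dy.$$
Write the kernel or the integrand as $\ell_t=G_t\,\psi(\Delta(t))$.

For $|t|\le1$ we have $|\Phi_ty-\Phi_tx|\asymp|z|$, and $G_t$ and its first two $t$-derivatives are bounded by $Ce^{-c|z|^2}$. By condition 3.1, the gradients of $F\cdot\nabla V$ and $F\cdot\nabla(F\cdot\nabla V)$ are $O(\langle x\rangle^{p-1})$. Therefore
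$$|\Delta'(t)|+|\Delta''(t)|\le C\langle y\rangle^{p-1}\langle z\rangle^2.$$
The functions $\psi$ are bounded and Lipschitz, with bounded second derivatives off zero. Applying Taylor's formula when $\Delta$ has no zero between $0$ and $t$, and the Lipschitz bound otherwise, we get
$$|\ell_t-\ell_0-t\ell_0'|\le Ce^{-c|z|^2}\Big(t^2+|t|\,1\big\{|V(y)-V(x)|\le C|t|\langle y\rangle^{p-1}\langle z\rangle^2\big\}\Big).\tag{8}$$

Next, uniformly in $y_0\in\mathbb R^d$, $v\in\mathbb R$ and $h>0$,
$$\operatorname{Leb}\big\{y:|y-y_0|\le1,\ |V(y)-v|\le h\langle y_0\rangle^{p-1}\big\}\le Ch^\epsilon.$$
For large $|y_0|$, this holds because the derivative of $V$ in the direction of $\nabla V(y_0)$ is at least $c\langle y_0\rangle^{p-1}$ on the ball. For bounded $y_0$ we may assume that $h\le1$ and $v$ is bounded, and apply lemma 2.1 to $V(y)-v$.

Summing over unit balls, the integral of (8) in $y$ is at most $C|t|^{1+\epsilon}$, uniformly in $x$. This proves (1) for $M_r$. By symmetry of the kernel and the Schur test, it also proves (1) for $U$.

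Now let $x\to\infty e$, and put $M=DF_0(e)$. Then $F(x+z)-F(x)\to Mz$ and
$$\Delta'(0)\to g(e)\cdot Mz+z\cdot Dg(e)F_0(e).$$
By dominated convergence, $\ell_0'$ tends in $L^1(dz)$ to
$$\operatorname{div}_z\big[Mz\,q(z)\psi(g(e)\cdot z)\big]+F_0(e)\cdot\nabla_x\big[q(z)\psi(g(x)\cdot z)\big]_{x=e}.$$
The kink of $\psi$ does no harm here. For $p=1$ we have $g(e)\cdot z\neq0$ for almost every $z$, and for $p<1$ we have $\Delta'(0)\to0$.

Integrating this limit for $\psi_2$, and taking its Fourier transform for $\psi_1$, gives the stated symbol. □

*Proof of theorem 3.1.* For $p>1$, case 1 of corollary 2.1 applies, and $I$ is the closure of the range of $r$. Weyl's theorem gives $\sigma_{ess}(K)=I$. All but countably many points of $I$ are attained by $r$ at a point where $\nabla r\ne0$. Near such a point $r$ is a coordinate, so $M_r$ has Lebesgue spectrum near that value, of infinite multiplicity if $d\ge2$. The result follows from theorem 2.1.

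Let now $p\le1$, and put $s_0=\min_{\mathbb S}|g|$. By (6) and the monotonicity of $a$ and $b$, the values of $k$, including $\xi=\infty$, fill $[a(s_0),b(s_0)]$. Also $a(s_0)$ is a limit of values of $r$. Lemma 3.1 gives $\sigma_{ess}(K)=I$, and this interval is $[0,1]$ when $p<1$.

*Step 1: the choice of the field.* Let $Y$ be the gradient of $|g|$ on $\mathbb S$, with $Y=0$ if $d=1$. The analytic function $|g|$ takes finitely many values on $\{Y=0\}$. Let $\tau$ consist of the images of these values under $a$ and $b$, and of the critical values of $r$. This set is countable by lemma 2.2. Fix $\lambda\notin\tau$, and take
$$F_0(x)=x+\eta\,\big(\tfrac12-\lambda\big)\,|x|\,Y(x/|x|),\qquad\eta>0.$$

Over the sphere at infinity, (7) has the form $\beta=\beta_0+\eta\beta_1$, with $\beta_0,\beta_1$ continuous. By (6), $\beta_0=-\xi\cdot\nabla_\xi k$ is nonnegative and vanishes only for $\xi\in\{0,\infty\}$. At these points,
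$$\beta_1(\infty e,\infty)=\big(\tfrac12-\lambda\big)a'(|g|)|Y|^2,\qquad\beta_1(\infty e,0)=\big(\tfrac12-\lambda\big)b'(|g|)|Y|^2.$$
If $k(e,\infty)=\lambda$, then $\lambda<1/2$ and $Y(e)\ne0$. If $k(e,0)=\lambda$, then $\lambda>1/2$ and $Y(e)\ne0$. In both cases $\beta_1>0$.

So on the compact set $\{k=\lambda\}$, we have $\beta_1>0$ wherever $\beta_0=0$. For $\eta$ small, $\beta>0$ on this whole set.

Take any smooth $F$ equal to $F_0$ for large $|x|$. By what we have just shown, the set $\{r=\lambda,\ F\cdot\nabla r\le0\}$ is compact in $\mathbb R^d$. Since $\nabla r\ne0$ on $\{r=\lambda\}$, there is a field $F_1\in C_c^\infty$ such that $F_1\cdot\nabla r$ is nonnegative on $\{r=\lambda\}$ and positive on this compact set. We add a large multiple of $F_1$ to $F$. Then $\beta>0$ at every point of $\Gamma$ where the symbol of $K$ equals $\lambda$.

*Step 2: the spectral type.* By compactness of $\Gamma$ and lemma 3.1, (2) holds for large $C$. By lemma 3.2, proposition 2.1 applies at every $\lambda\notin\tau$. As $\tau$ is countable, this proves (i). It also shows that every point of $I\setminus\tau$ is in the absolutely continuous spectrum. These points are dense in $I$, and (ii) follows.

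*Step 3: the multiplicity.* Let $d\ge2$. Keep $\lambda$, $F$, $J$ and $J'$ as above. Shrink $J$ so that $\beta>0$ wherever the symbol of $K$ lies in $J$.

Give the domain $D(A)$ its graph norm. By proposition 2.1, the spectral measure of a pair $f,f'\in D(A)$ has a density $\rho_\mu(f,f')$ at $\mu\in J'$. The form $\rho_\mu$ is bounded on $D(A)$, and is locally Hölder in $\mu$ for the norm of forms.

Write $K$ on $J'$ as a direct integral of spaces $\mathfrak h_\mu$ with respect to $d\mu$. For almost every $\mu$, we have $\rho_\mu(f,f')=\langle f(\mu),f'(\mu)\rangle$ on a countable dense subset of $D(A)$. So $\dim\mathfrak h_\mu\ge\operatorname{rank}\rho_\mu$. It suffices to show that this rank is infinite for all but finitely many $\mu\in I\cap J'$.

We shall construct a sequence $f_n$, bounded in $D(A)$ and weakly null, whose spectral measures converge weakly to a measure $\nu$ satisfying
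$$\nu\big((\mu-\delta,\mu+\delta)\big)\ge c\delta\qquad\text{for small }\delta.\tag{9}$$
If $\rho_\mu$ had finite rank, then $\rho_\mu(f_n,f_n)\to0$. Hölder continuity would bound the left side of (9) by $C\delta^{1+\epsilon}$, a contradiction.

Apart from finitely many values, a point $\mu\in I$ falls in one of two cases.

Suppose first that $\mu=r(x_0)$ for some $x_0$. Then $F\cdot\nabla r(x_0)>0$. Since $d\ge2$, the flow box theorem gives a smooth function $\Theta$ near $x_0$ with $F\cdot\nabla\Theta=0$ and $\nabla\Theta\ne0$. For continuous $\chi$ supported near $x_0$, put
$$f_n[\chi]=\chi e^{in\Theta},\qquad m=r.$$

Suppose next that $a(s_0)<\mu<b(s_0)$. Choose $x_0\in\mathbb S$ with $|g(x_0)|=s_0$. By the intermediate value theorem there is $\xi\perp F_0(x_0)$ with $k(x_0,\xi)=\mu$. Since $F_0(x_0)\neq0$, there is a smooth $\Theta$ near $x_0$ with $F_0\cdot\nabla\Theta=0$ and $\nabla\Theta(x_0)=\xi$. For continuous $\chi$ supported near $x_0$, put
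$$f_n[\chi](x)=n^{-d/2}\chi(x/n)\,e^{in\Theta(x/n)},\qquad m(x)=k(x,\nabla\Theta(x)).$$
Differentiating $F_0\cdot\nabla\Theta=0$ and using (7) gives $F_0\cdot\nabla m(x_0)=\beta(\infty x_0,\xi)>0$.

In both cases $m$ is $C^1$, $m(x_0)=\mu$ and $\nabla m(x_0)\ne0$. The sequence $f_n[\chi]$ is weakly null. For smooth $\chi$ it is bounded in $D(A)$, because its phase is constant along $F$. Moreover,
$$\|Kf_n[\chi]-f_n[m\chi]\|\to0.\tag{10}$$
In the first case, (10) holds because $U$ is compact on functions supported in a fixed ball. In the second case, $f_n(x+z)-e^{i\nabla\Theta(x/n)\cdot z}f_n(x)$ tends to zero in $L^2(dx)$ for each $z$. Then (10) follows from the limits of $r$ and $u$ at infinity, by dominated convergence in $z$.

By iterating (10), the moments of the spectral measure of $f_n[\chi]$ converge to those of the image $\nu$ of $|\chi|^2dx$ under $m$. Take $\chi$ smooth with $\chi(x_0)\ne0$. Using $m$ as a coordinate near $x_0$ gives (9).

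Countably many intervals $J$ cover $I\setminus\tau$, so (iii) is proved. □

The theorem describes all the autocovariance sequences of the chain.

**Corollary 3.1.** *Suppose that condition 3.1 holds and $d\ge2$. Let $\lambda_j$ be the eigenvalues of $K$ other than $1$. The stationary autocovariance sequences of the real functions in $L^2(\pi)$ are exactly the sequences*
$$n\mapsto\sum_jc_j\lambda_j^n+\int_I\lambda^n\rho(\lambda)\,d\lambda,$$
*where $c_j\ge0$ is summable and $\rho\ge0$ is integrable.*

*Proof.* The eigenvalue 1 is simple because $q>0$. By theorem 3.1 every autocovariance has this form. Conversely, $K$ preserves real functions, so its continuous subspace contains a real $f_0$ whose spectral measure is equivalent to Lebesgue measure on $I$. Take a suitable real function of $K$ applied to $f_0$, and add a combination of real eigenfunctions. □

## 4 Eigenvalues of the RWMH chain.

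### 4.1 A Weyl law.

Suppose that condition 3.1 holds with $1<p\le2$. Then $\nabla^2V$ is bounded and $r_\infty=1/2$. In this section $2\pi$ denotes the usual constant. Put
$$\gamma=1+\frac d{p-1},\qquad c_0=\sigma\sqrt{2\pi},\qquad\theta(\xi)=\frac{4e^{-\sigma^2|\xi'|^2/2}}{1+4\xi_1^2},$$
where $\xi=(\xi_1,\xi')\in\mathbb R\times\mathbb R^{d-1}$. For $e\in\mathbb S$, put $\kappa(e)=1$ if $p<2$. If $p=2$, put
$$\kappa(e)=1-\frac{\sigma^2}2\Big(\operatorname{tr}\nabla^2V_0(e)-n^\top\nabla^2V_0(e)\,n\Big),\qquad n=\frac{\nabla V_0(e)}{|\nabla V_0(e)|}.$$

**Theorem 4.1.** *Suppose that condition 3.1 holds with $1<p\le2$, that $r<1/2$ on $\mathbb R^d$, and that $\kappa>0$ on $\mathbb S$. The last two conditions hold for all sufficiently small $\sigma$.*

*Let $\mathcal N(\delta)$ be the number of eigenvalues of $K$ larger than $1/2+\delta$, counted with multiplicity. Then $\mathcal N(\delta)\sim C_*\delta^{-\gamma}$ as $\delta\downarrow0$, where*
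$$C_*=\frac{c_0^{-\gamma}}{(2\pi)^d(d+p-1)}\int_{\mathbb S}|\nabla V_0(e)|^{1-\gamma}\int_{\mathbb R^d}\big(\theta(\xi)-\kappa(e)\big)_+^\gamma\,d\xi\,de\ \in(0,\infty).$$
*Here $de$ is surface measure, or counting measure if $d=1$.*

*Proof.* Write $G=|\nabla V(x)|$ and $n=\nabla V(x)/G$, with $n$ any unit vector if $G=0$.

*Step 1: small steps.* Clearly $\kappa>0$ for small $\sigma$. Let $Z$ be standard normal in $\mathbb R^d$, and put $s=\sigma G$ and $R=\frac12\sigma^2|Z|^2\sup\|\nabla^2V\|$. Then $V(x+\sigma Z)-V(x)\le s\,n\cdot Z+R$. Pairing $Z$ with $-Z$ gives
$$1-2r(x)\ge E\,e^{-s|n\cdot Z|-R}-E\big[R\,1_{\{s|n\cdot Z|<R\}}\big].$$
For $\sigma\le1$ the first term is at least $c/(1+s)$. Given $|Z|$, the event $|n\cdot Z|<t|Z|$ has probability at most $Ct$, so the second term is at most $C\sigma^2/(1+s)$. These constants do not depend on $x$ or $\sigma$. Hence $r<1/2$ for small $\sigma$.

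*Step 2: the rejection probability at infinity.* We show that
$$\frac12-r(x)=\frac{\kappa(x/|x|)+o(1)}{c_0G}\qquad(|x|\to\infty).\tag{11}$$
Write the increment as $tn+v$ with $v\perp n$, and let $\mathcal E$ be an independent standard exponential variable. Then
$$1-r(x)=\Pr\big(V(x+tn+v)-V(x)<\mathcal E\big).$$
Up to an error $o(1/G)$, we may restrict to $|t|,|v|,\mathcal E\le G^{1/4}$. There the left side of the inequality has derivative $G(1+o(1))$ in $t$. It crosses the level $\mathcal E$ at a single point $t^*$, with $G|t^*|\le C(\mathcal E+|v|^2)$. For bounded $v$ and $\mathcal E$,
$$Gt^*=\mathcal E-\tfrac12v^\top\nabla^2V(x)v+o(1).$$
The variable $t$ is symmetric, with density $1/c_0$ at zero. Dominated convergence gives (11).

*Step 3: reduction to traces.* Let $w=(\delta+\frac12-r)^{-1}$ and $T=w^{1/2}Uw^{1/2}$. Since
$$K-\tfrac12-\delta=w^{-1/2}(T-1)w^{-1/2},$$
$\mathcal N(\delta)$ is the number of eigenvalues of $T$ larger than 1. This is the Birman-Schwinger principle.

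The operator $T$ is compact. It is nonnegative, because $u$ is the product of the positive definite kernels $q(y-x)$ and $e^{-|V(y)-V(x)|/2}$. For even $m$, with $x_1=x_{m+1}=x$,
$$\operatorname{tr}T^m=\int D(x)\,dx,\qquad D(x)=\int\prod_{i=1}^mw(x_i)u(x_i,x_{i+1})\;dx_2\cdots dx_m.$$

By (11) and the hypotheses, $\frac12-r\asymp\langle x\rangle^{1-p}$. Uniformly in $\delta$, it follows that $w(y)/w(x)\le C\langle y-x\rangle$. By (11), this ratio also tends to 1, uniformly in $\delta$, when $|x|\to\infty$ with $y-x$ bounded.

Integrating along the direction of $\nabla V(y_0)$, we see that the integral of $e^{-|V(y)-V(x)|/2}$ over $|y-y_0|\le1$ is at most $C\langle y_0\rangle^{1-p}$. Summing over unit balls, for every $j$,
$$\int u(x,y)\langle y-x\rangle^jdy\le C_j\langle x\rangle^{1-p}.$$
We bound $u(x_m,x_1)$ by a constant and integrate the other factors in turn. This gives
$$D(x)\le Cw(x)^m\langle x\rangle^{(1-p)(m-1)}.\tag{12}$$
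The part of the integral where some $|x_i-x|$ exceeds $M$ satisfies the same bound with an extra factor $1/M$.

In the remaining part, write $x_i=x+t_in+v_i$ with $v_i\perp n$, and replace the variable $t_i$ by $s_i=V(x_i)-V(x)$. As $|x|\to\infty$, we have $ds_i=G(1+o(1))dt_i$, and $t_i\to0$ for fixed $s_i,v_i$. So $u(x_i,x_{i+1})$ tends to $\ell(s_{i+1}-s_i,v_{i+1}-v_i)$, where
$$\ell(s,v)=q(0,v)\,e^{-|s|/2},\qquad (s,v)\in\mathbb R\times\mathbb R^{d-1}.$$
The Fourier transform of $\ell$ is $\theta/c_0$. The factors $e^{-|s_{i+1}-s_i|/2}$ justify dominated convergence. Letting $M\to\infty$, we obtain, uniformly in $\delta$,
$$D(x)=(1+o(1))\,w(x)^mG^{1-m}\,\frac1{(2\pi)^d}\int\Big(\frac{\theta(\xi)}{c_0}\Big)^md\xi\qquad(|x|\to\infty).\tag{13}$$

*Step 4: the limit.* Substitute $x=(c_0\delta)^{-1/(p-1)}y$. Define
$$\Lambda(y,\xi)=\frac{\theta(\xi)}{|\nabla V_0(y)|+\kappa(y/|y|)},\qquad d\nu=(2\pi)^{-d}|\nabla V_0(y)|\,dy\,d\xi.$$
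For even $m>\gamma$, (11) and (13) give
$$(c_0\delta)^\gamma\operatorname{tr}T^m\longrightarrow\int\Lambda^m\,d\nu.\tag{14}$$
Indeed, bounded sets of $x$ contribute $O(1)$ to the trace. Elsewhere, (12) bounds the rescaled integrand by $C|y|^{p-1}(1+|y|^{p-1})^{-m}$, which is integrable.

Let $\mu_j$ be the eigenvalues of $T$, and fix an even $m_0>\gamma$. By (14), all moments of the measure $(c_0\delta)^\gamma\sum_j\mu_j^{m_0}\,\mathrm{Dirac}(\mu_j^2)$ converge to those of the image of $\Lambda^{m_0}\nu$ under $\Lambda^2$. This image has compact support, so the measures converge weakly. It has no atom at 1. Integrating the function $t^{-m_0/2}1_{\{t>1\}}$, we get
$$(c_0\delta)^\gamma\,\mathcal N(\delta)\longrightarrow\nu(\Lambda>1).$$
In polar coordinates for $y$, the right side equals $c_0^\gamma C_*$.

The constant is finite because $\kappa$ is bounded below and $\theta$ vanishes at infinity. To see that it is positive, note that $\theta(0)=4$ and that $\kappa\le1$ somewhere. For $p=2$, take $e$ minimizing $V_0$ on $\mathbb S$. There $n=e$, and $\nabla^2V_0(e)$ is positive definite. □

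### 4.2 The normal target.

For $\pi=N(0,I_d)$ we have $p=2$, $\gamma=d+1$ and $\kappa=1-\sigma^2(d-1)/2$. For every $\sigma$, theorem 2.1 shows that $K$ is unitarily equivalent to the sum of a diagonal operator and the continuous part of $M_r$.

For small $\sigma$, the continuous spectrum is $[\inf r,1/2]$. Above it lie infinitely many eigenvalues $1=\lambda_0>\lambda_1\ge\lambda_2\ge\cdots$, and
$$\lambda_j-\tfrac12\sim(C_*/j)^{1/(d+1)}.$$
When $d=1$,
$$\int\Big(\frac4{1+4\xi^2}-1\Big)_+^2d\xi=3\sqrt3,\qquad C_*=\frac{3\sqrt3}{(2\pi\sigma)^2}.$$
This gives the formula in the introduction.

**Remark 4.1.** We have not excluded eigenvalues embedded in the continuous spectrum. We have also not computed the multiplicity of the continuous spectrum when $d=1$ and $p\le1$.
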